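# How Much Do Sticky Actions Cost in Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning with *sticky actions*. Each command is lost with probability $\epsilon$, in which case the previously executed action is repeated. Unless losses are reported, the executed action is hidden and the problem is partially observed.

For $S$ states, $A$ actions, horizon $H$ and a polynomially large number $K$ of episodes, we prove that the minimax regret is $\tilde\Theta(\sqrt{H^3SAK})$ for every fixed $\epsilon<1$, even when losses are never reported. This is the rate of a fully observed Markov decision process. When losses are reported, the same rate holds uniformly in $\epsilon$, provided $H\ge16/(1-\epsilon)$. Without reports, the regret grows as $\epsilon\to1$. Up to logarithms, the extra factor is at most $(1-\epsilon)^{-1/2}$, and for large $S$ and $H$ it is at least $(1-\epsilon)^{-1/8}$.

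## I. Introduction

The minimax regret of episodic tabular reinforcement learning (RL) is $\tilde\Theta(\sqrt{H^3SAK})$ [1]–[3]. This result assumes that the chosen action is the executed one. The assumption fails in two familiar settings:

- **Benchmarks.** The recommended protocol for the Arcade Learning Environment repeats the previously executed action with probability $1/4$ and does not tell the agent [4].
- **Networked control.** An actuator that misses a packet commonly holds its last input [5], and the link may carry no acknowledgments.

In both settings the held action is a hidden variable, so the observed state is no longer Markov. A bandit learner can repeat a command until it has very likely arrived. An RL learner cannot, because the state moves on in the meantime. We ask:

*What is the optimal regret under sticky actions, and how does it depend on whether lost commands are reported?*

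### A. Key Contributions

- **Without feedback,** we give an algorithm whose leading regret term is $\tilde O\big(\sqrt{H^3SAK\min\{H,(1-\epsilon)^{-1}\}}\big)$. We know of no earlier bound for this problem that is polynomial in $S$, $A$ and $H$.
- **With feedback,** we obtain $\tilde O(\sqrt{H^3SAK})$ and a matching lower bound, both uniform in $\epsilon$. Hence the first result is also optimal, up to logarithms, for every fixed $\epsilon$.
- **A separation** shows that learners without feedback can be forced to suffer regret $\Omega((1-\epsilon)^{-1/8}\sqrt{H^3SAK})$.

### B. Related Work

The closest results concern bandits. Hanna et al. [6] showed that unreported erasures add $\tilde O(A/(1-\epsilon))$ to the regret. Karakas et al. [7] proved that this additive term remains necessary with feedback. In RL with feedback, one can append the held action to the state and apply [2], which gives $\tilde O(\sqrt{H^3SA^2K})$.

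Standard guarantees for partially observed RL require the hidden state to be revealed by [8], or decodable from [9], a few observations. A held action need not satisfy either condition. Lancewicki and Mansour [10] learn from whole-episode returns in Markov environments, where the optimal rate with known dynamics is $\tilde\Theta(H^2\sqrt{SAK})$.

Our proofs adapt the following tools:

- the performance difference lemma [11] and advantage-adjusted outcomes [12];
- layerwise policy covers [13] and warm-up by elimination [14];
- log-barrier regularization of occupancies [15] and doubly robust estimation [16];
- contraction of beliefs in relative entropy [17] and online estimation in Hellinger distance [18].

**Paper Organization.** Sec. II gives the model, Sec. III the results and the algorithm, and Sec. IV the remaining questions. The appendices contain the proofs.

## II. Problem Setup

**System Model.** Each episode starts in a fixed state $s_1$ with held action $b_0=0$. At step $h\le H$ the learner sends a command $a_h$, which is delivered independently with known probability $p=1-\epsilon$. The executed action is $b_h=a_h$ on delivery and $b_h=b_{h-1}$ otherwise. The learner then observes $(r_h,s_{h+1})\sim P_h(\cdot\mid s_h,b_h)$, where $P$ is unknown. We take $r_h\in\{0,1\}$; rewards in $[0,1]$ reduce to this case by randomized rounding.

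**Erasure Feedback.** A learner *with feedback* is also told after each step whether its command was delivered.

**Objective.** Let $G=\sum_hr_h$ and $V^\pi=\mathbb E^\pi G$. Let $V^*$ be the best value of any policy, including policies that use feedback. If $G_t$ is the return of episode $t$, the regret is $R_K=KV^*-\mathbb E\sum_{t\le K}G_t$.

**Notation.** There are $N=SAH$ triples $z=(h,s,a)$. Write $z_h=(h,s_h,a_h)$, and define the occupancies $d^\pi(z)=\mathbb P^\pi(z_h=z)$ and $d^\pi(h,s)=\mathbb P^\pi(s_h=s)$. A policy is *Markov* if it uses only $(h,s_h)$. For a Markov policy $\pi$, put
$$\zeta_z=\mathbf 1\{s_h=s\}\big(\mathbf 1\{a_h=a\}-\pi_h(a\mid s)\big).$$

**Structure of the Model.** A command matters only when it overwrites the hidden action. Its advantage therefore does not depend on that action.

To state this precisely, fix a Markov policy $\pi$ and a *payoff*
$$F=\sum_h[c_h(s_h,a_h)+f_h(s_h,b_h,r_h,s_{h+1})].$$
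With $\Phi_{H+1}=0$ and $(r,s')\sim P_h(\cdot\mid s,b)$, define
$$Q_h(s,b)=\mathbb E[f_h(s,b,r,s')+\Phi_{h+1}(s',b)],\qquad J_h(s,a)=c_h(s,a)+pQ_h(s,a),$$
$$\Phi_h(s,b)=J_h(s,\pi)+\epsilon Q_h(s,b),\qquad \mathrm{Adv}^\pi_F(h,s,a)=J_h(s,a)-J_h(s,\pi),$$
where $J_h(s,\pi)=\sum_a\pi_h(a\mid s)J_h(s,a)$.

**Lemma 1.** *Every policy $\nu$ satisfies*
$$\mathbb E^\nu F-\mathbb E^\pi F=\sum_zd^\nu(z)\,\mathrm{Adv}^\pi_F(z).\tag{1}$$
*If $\nu$ follows $\pi$ from step $h$ on, then for $z=(h,s,a)$,*
$$\mathbb E^\nu[\zeta_zF]=d^\nu(z)\,\mathrm{Adv}^\pi_F(z).\tag{2}$$

*Proof.* Condition on everything up to $a_h$, including the hidden actions. The payoff of step $h$ plus $\Phi_{h+1}(s_{h+1},b_h)$ has conditional mean $\Phi_h(s_h,b_{h-1})+\mathrm{Adv}^\pi_F(z_h)$. Summing over $h$ gives (1). For (2), the later advantages have conditional mean zero, and so does $\zeta_z$ given everything before $a_h$. Only $\mathbb E^\nu[\zeta_z\mathrm{Adv}^\pi_F(z_h)]$ remains, and it equals the right side of (2). ∎

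We use three consequences. They also hold when the commands allowed at each $(h,s)$ are restricted.

- **(C1)** Maximizing $J_h$ backward in $h$ gives an optimal deterministic Markov policy $\pi^*$. Its *gaps* $\Delta=-\mathrm{Adv}^{\pi^*}_G\ge0$ satisfy $V^*-V^\nu=\sum_zd^\nu(z)\Delta(z)$.
- **(C2)** Any $\nu$ has the same occupancy as the Markov policy $\pi_h(a\mid s)\propto d^\nu(h,s,a)$, since the right side of (1) then vanishes for every $F$. Markov occupancies thus form a compact convex set.
- **(C3)** In the setting of (2), changing the command at $(h,s)$ to $a$ changes $\mathbb E^\nu F$ by $d^\nu(h,s)\mathrm{Adv}^\pi_F(z)$. In absolute value this is at least $|\mathbb E^\nu[\zeta_zF]|$.

## III. Lower Bound Analysis and Proposed Algorithm

### A. Lower Bounds with and without Feedback

**Theorem 1.** *Let $S\ge4$, $A\ge3$, $H\ge16/p$ and $K\ge N/p^2$. Every learner, even with feedback, has $R_K=\Omega(\sqrt{H^3SAK})$ on some instance.*

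**Theorem 2.** *Let $S\ge8p^{-1/4}$, $A\ge3$, $K\ge N^4$ and $H\ge16p^{-2}\log K$. Every learner without feedback has $R_K=\Omega(p^{-1/8}\sqrt{H^3SAK})$ on some instance.*

The constants are absolute. Both proofs are in Appx. A.

*Proof Sketch.* Theorem 1 embeds order $SH$ bandit problems, each triggered by a delivery. Theorem 2 places $m\approx p^{-1/4}$ decisions before a single payoff, which does not show which command was delivered. Each decision is then observed through the noise of all $m$, and the regret grows by $\sqrt m$.

### B. Proposed Algorithm

**Algorithm Idea.** A warm-up removes clearly bad commands and estimates the set of occupancies. We then run log-barrier optimization over that set, using statistics $\varphi(z)$ for which
$$V^\nu-V^\pi\approx\sum_z\Big(\frac{d^\nu(z)}{d^\pi(z)}-1\Big)\mathbb E^\pi\varphi(z).$$
The regret is roughly $(NK\,\mathbb E\sum_z\varphi(z)^2)^{1/2}$. Lemma 1 suggests $\varphi(z)=\zeta_zG$, whose total second moment can be of order $H^3$. Sec. III-C reduces it to $\tilde O(H^2/p)$.

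Let $\mathcal M$ be the finite class of instances whose probabilities are multiples of $1/(SHK^3)$. Set
$$\kappa=K^{-1/40},\qquad\tau=\kappa/\sqrt K,\qquad\lambda=\sqrt{N\log(NK)/(LH^2K)}.$$
Here $L=1$ with feedback and $L=\min\{H,\lceil4\log(AK)/p\rceil\}$ without it. Let $n_0$ be the largest power of two not exceeding $\kappa^2K$.

The algorithm maintains a set of allowed triples, and $\Pi$ denotes the Markov policies that use only those triples. Hats denote quantities in a fitted model $\hat M$. In particular, $\hat\Delta$ denotes its gaps within $\Pi$, and $\hat x(z)=\max_{\pi\in\Pi}\hat d^\pi(z)$.

Appx. B gives a routine Explore$(n)$ that plays $Hn$ episodes with policies in $\Pi$. With high probability it returns $\hat M\in\mathcal M$ such that, for all $\pi\in\Pi$ and all $z$,
$$|\hat V^\pi-V^\pi|\le\frac{\Lambda}{\sqrt n},\qquad|\hat d^\pi(z)-d^\pi(z)|\le\Lambda\Big(\sqrt{\frac{\hat x(z)}n}+\frac1n\Big).\tag{3}$$
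Here $\Lambda=(N\log K)^{C_0}$ for an absolute constant $C_0$.

**Algorithm 1** (stops after $K$ episodes)

- **Warm-up.** Start with all triples allowed. For $n=1,2,4,\dots,n_0$, run Explore$(n)$ and remove every $z$ with $\hat x(z)\hat\Delta(z)>2\Lambda/\sqrt n$. Then run Explore$(n_0)$ once more, and fix $\Pi$ and $\hat M$.
- **Initialize.**
  - Let $\mathcal R=\{z:\hat x(z)\ge\tau\}$.
  - For each $z\in\mathcal R$ choose an occupancy attaining $\hat x(z)$. Let $d^\circ$ be their average, and set $\mathcal D=\{(1-\kappa^2)\hat d^\pi+\kappa^2d^\circ:\pi\in\Pi\}$.
  - Let $\mathcal M'\subseteq\mathcal M$ contain the models whose occupancies satisfy the second bound in (3) with $n=n_0$. Put a uniform prior on $\mathcal M'$.
- **In each remaining episode $t$:**
  1. Choose
  $$d_t\in\arg\max_{d\in\mathcal D}\sum_{z\in\mathcal R}\Big(\log d(z)+\lambda d(z)\sum_{i<t}\frac{\varphi_i(z)}{d_i(z)}\Big),$$
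  and a policy $\pi_t\in\Pi$ with $\hat d^{\pi_t}=d_t$. It exists by (C2).
  2. Let $\tilde M_t\in\mathcal M'$ be the model whose law of observations under $\pi_t$ is closest in Hellinger distance to the posterior predictive law.
  3. Play $\pi_t$, compute $\varphi_t$ using $\tilde M_t$, and update the posterior.

### C. The Statistics

Tildes refer to the model $\tilde M_t$ under $\pi=\pi_t$. Conditional laws given null events are chosen arbitrarily.

**With feedback.** Put $v_h(s)=\sum_a\pi_h(a\mid s)\tilde Q_h(s,a)$ for the payoff $G$, and $v_{H+1}=0$. For each delivered step $h$, let $h'$ be the next delivered step, or $H+1$ if there is none. Set
$$\varphi(z_h)=r_h+\dots+r_{h'-1}+v_{h'}(s_{h'})-v_h(s_h).\tag{4}$$
All other coordinates are zero.

**Without feedback.** Cut the episode into blocks of $L$ steps; the last may be shorter. Let $X_k$ be the observations of block $k$, including its initial and final states. Let $G_{>k}$ be the reward collected after block $k$. Define
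$$v_0=\tilde{\mathbb E}G,\qquad v_k=\tilde{\mathbb E}[G_{>k}\mid X_k],\qquad D_k=(\text{reward in block }k)+v_k-v_{k-1}.$$
Let $U_k$ be the triple of the last delivered command in block $k$, if there is one. This variable is hidden. For $z$ in block $k$, set
$$\varphi(z)=\zeta_z(D_k+D_{k+1})+\tilde{\mathbb P}(U_k=z\mid X_{k+1})\,D_{k+2}.\tag{5}$$
Terms beyond the last block are zero.

### D. Performance Upper Bound and Discussion

**Theorem 3.** *There is an absolute constant $C$ such that, for all $\epsilon\in[0,1)$, $A\ge2$ and $K\ge3$, Algorithm 1 satisfies*
$$R_K\le37\sqrt{H^3SAK\,L\log(NK)}+(N\log K)^CK^{19/40}.$$

*Proof Sketch.* A block almost separates the past from the future. The $D_k$ are therefore nearly martingale increments, with total variance at most $H^2$, and each is charged $O(L)$ times. The bias of (5) is a product of two estimation errors, one in the weights and one in the values $v_k$, so it is of lower order. Appx. B has the details.

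Once $K$ exceeds a polynomial in $N$, the first term dominates. With Theorem 1, this determines the minimax regret up to logarithms for every $\epsilon$ with feedback, and for every fixed $\epsilon$ without it.

For the separation, let $p\to0$ with $S=\lceil8p^{-1/4}\rceil$, $A=3$, $H=\lceil p^{-3}\rceil$ and $K$ a large fixed power of $N$. By Theorems 2 and 3, feedback reduces the minimax regret by a factor $\Omega\big(p^{-1/8}/\sqrt{\log(1/p)}\big)$.

## IV. Discussion and Future Work

At a fixed erasure rate, hidden sticky actions cost at most logarithmic factors in the leading regret term. At high erasure rates, acknowledgments save a factor polynomial in $1/p$, which they do not do in bandits.

Three questions remain open:

- Without feedback, the exponent of $1/p$ is only known to lie between $1/8$ and $1/2$.
- Algorithm 1 searches an exponentially large model class and is not computationally efficient.
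- The lower-order term has a large polynomial coefficient, which we have not optimized.

## Appendix A: Proofs of Theorems 1 and 2

Call the $A'=A-1$ actions other than $0$ *live*. Both constructions use a set $\mathcal Y$ of *sites* $y=(h,s)$. An instance gives each site one *special* live action, or none.

If the instance $\mathbb P_0$ has none at $y$, let $\mathbb P_a$ be the instance obtained by making $a$ special there. We use the same symbols for the laws of the whole interaction, and count the learner's random seed as part of the history.

**Lemma 2.** *Fix a learner and numbers $\theta,v,g>0$. Suppose that in all instances and at all sites:*

- *(a) given the earlier episodes, the site is visited with probability in $[\theta v,v]$;*
- *(b) if the site has a special action, every other command has gap at least $g$;*
- *(c) each partial episode ending with the command at the site is at least half as likely under $\mathbb P_a$ as under $\mathbb P_0$;*
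- *(d) $\frac1{A'}\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\theta^2/8$.*

*Then some instance has $R_K\ge\theta gvK|\mathcal Y|/8$.*

*Proof.* Fix $y$ and the special actions elsewhere. For each episode, take the $\mathbb P_0$-probability, given the earlier episodes, of visiting $y$ and sending a command other than $a$. Let $Y_a\in[0,vK]$ be the sum of these probabilities.

By (a) and $A'\ge2$, the average of $\mathbb E_0Y_a$ over $a$ is at least $\theta vK/2$. By (d), Pinsker's inequality and Jensen's inequality, the average of $\mathbb E_aY_a$ is at least $\theta vK/4$. By (b), (c) and (C1), the site contributes average regret at least $\theta gvK/8$. Now choose all special actions independently and uniformly, and sum over sites. ∎

### Proof of Theorem 1

The states are *idle* (the start), $S'=S-3$ contexts, and the absorbing states *good* and *bad*. At steps $h\le H/2$ the transitions are as follows.

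- At idle, a live action leads to bad. Action $0$ leads to a uniform context with probability $1/H$ and otherwise stays.
- At a context, action $0$ stays with probability $\epsilon$ and otherwise leads to bad.
- At a context, a live action leads to good with probability $\frac12+\delta\mathbf 1\{\text{it is special}\}$ and otherwise to bad.

At later steps, idle and the contexts lead to bad, while good pays $1$ per step. Its total payment is $R\ge H/2$, and there are no other rewards.

The sites are the contexts at steps $\lceil1/p\rceil<h\le H/2$, so $|\mathcal Y|\ge HS'/4$. Put $\delta^2=A'HS'/(800K)$, which gives $\delta\le p/4$.

We may assume that the learner sends $0$ at idle. Such a learner can simulate any other by drawing the erasures at idle with its own coins, and reporting bad if a live action would have been executed. It earns at least as much as the learner it simulates.

At each step $h\le H/2$, a given context is entered with probability in $[\frac1{2HS'},\frac1{HS'}]$. The process remains there for each further step with probability in $[\epsilon^2,\epsilon]$. Since $\sum_{0\le i<1/p}\epsilon^{2i}\ge(1-e^{-2})/(2p)$, condition (a) holds with $v=1/(pHS')$ and $\theta=1/5$.

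At a site, $Q_h(s,0)\le\epsilon R(\frac12+\delta)$, so (b) holds with $g=p\delta R$. The two probabilities in (c) are equal.

A live action is executed at a site only if it is sent and delivered there. Hence $\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\delta^2pvK=A'/200$, which is (d). Lemma 2 gives $R_K\ge\delta HK/320$. ∎

### Proof of Theorem 2

Theorem 1 covers $p>1/256$, so assume $p\le1/256$. Put
$$m=\lfloor p^{-1/4}\rfloor,\quad n=\Big\lfloor\frac1{2(m+1)p}\Big\rfloor,\quad w=\Big\lfloor\frac H{6n}\Big\rfloor,\quad S'=\Big\lfloor\frac{S-4}{m+1}\Big\rfloor,\quad v=\frac1{wS'}.$$
Then $(m+1)p\le1/32$, $w=\Theta(Hmp)$, $w\ge Hp\ge m+1$ and $S'=\Theta(S/m)$. For a small absolute constant $c$, let
$$q=c\sqrt{A'm/(pvK)}=\Theta\big(c\sqrt{mN/K}\big).$$
Since $K\ge N^4$ and $m\le S$, we may assume $q\le1/(4SH)$.

**Construction.** The states are *rest* (the start), *gate*, the absorbing states *good* and *bad*, and $S'$ chains of $m+1$ states each. The only reward is $1$ at good during each of the last $R=\lfloor H/2\rfloor$ steps. An episode begins with $n$ slots of $3w$ steps.

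- Rest moves to gate at step $w$ of each slot and otherwise stays, whatever the action.
- At gate, a live action leads to bad. Under action $0$, the process leaves at a uniform step among $w+1,\dots,2w$ of the slot and enters position $1$ of a uniform chain.
- At position $i\le m$, action $b$ advances with probability $\sigma\,\omega_i(b)/\omega_{i+1}(b)$ and otherwise exits to rest.
- At position $m+1$, a live action leads to good and action $0$ leads to rest.

Here $\sigma=1-1/(2m)$. A chain together with an entry time is a *run*, and its first $m$ positions are sites. Within a run, $\omega_i(b)=1+q\mathbf 1\{b\text{ is special at position }i\}$ and $\omega_{m+1}=1$.

Each exit probability lies in $[\frac1{4m},\frac1m]$. Whatever actions are executed, a run reaches its last position with probability at least $1/4$.

**Two reductions.** First, reset the held action to $0$ whenever rest is entered. This changes nothing observable unless the first $w$ commands of some slot are all erased. Over all episodes that has probability at most $Kn\epsilon^w\le nK^{-15}$, so the regret changes by $O(1)$. Lemma 1 holds for the modified system with the same proof.

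Second, by the simulation used for Theorem 1, assume that the learner sends $0$ at rest and at gate.

Reaching good requires a delivery inside a run, which has probability at most $n(m+1)p\le1/2$ per episode. Thus (a) holds with $\theta=1/8$. Condition (c) holds because $1+q\le2$.

**Gaps.** Fix a run, and let $B\le R/2$ be the optimal value of rest after it. Put $R'=R-B$. At position $i$, write the optimal $Q$-value as $B+\omega_i(b)u_i(b)$, and let $\mu_i=\max_b\omega_i(b)u_i(b)\le R'$. Then
$$u_{m+1}(b)=R'\mathbf 1\{b\ne0\},\qquad u_i(b)=\sigma\big(p\mu_{i+1}/\omega_{i+1}(b)+\epsilon u_{i+1}(b)\big).$$
For live $b$ and $b'$ it follows that
$$u_i(b)\ge(\sigma\epsilon)^mR'\ge0.48R',\qquad|u_i(b)-u_i(b')|\le mpqR',\qquad u_i(0)\le mpR'.$$
So (b) holds with $g=pqR/5$. Moreover, command $0$ has gap at least $pR/5$ at every position.

**Information.** Inside a run, the learner sees only whether it has advanced. On entry it therefore has a plan $(a_1,\dots,a_{m+1})$. Let $\ell$ be the number of live commands in the plan, and $n_a$ the number equal to $a$.

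In every instance, each of the $m$ exits has probability at least $1/(16m)$. Returning to rest from the last position has probability at least $1/5$. Reaching good has probability at least $\ell p/5$.

Now make $a$ special at position $i$, and condition on the erasures, which fix the executed actions. The advance probability at $i-1$ is divided by $1+q$ if $b_{i-1}=a$. The one at $i$ is multiplied by $1+q$ if $b_i=a$. Nothing changes unless $a$ is delivered, which has probability at most $pn_a$.

Consequently, the probabilities of exiting at $i-1$, of exiting at $i$, and of the final return each change by $O(pn_aq)$. Each later exit probability changes by $O(pn_aq/m)$.

For the outcome good, the two factors cancel unless exactly one of $b_{i-1},b_i$ equals $a$. That requires a delivery at $i$, together with either $a_i=a$ or an earlier delivery of $a$. So the probability of good changes by at most $pq(\mathbf 1\{a_i=a\}+pn_a)$.

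We bound KL by the $\chi^2$ divergence and use $\sum_an_a^2\le(m+1)^2$ and $m^4p\le1$. For $\ell\ge1$, the divergences from one pass through the run, summed over $a$, are
$$O\Big(m^3p^2q^2+\frac{pq^2}\ell\Big)=O\Big(\frac{pq^2}m(1+\ell_0)\Big),$$
where $\ell_0=m+1-\ell$ counts the planned zeros. For $\ell=0$ they vanish.

Let $Z$ be the sum of $\ell_0$ over all passes through this run. The chain rule gives
$$\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=O\big(pq^2(vK+\mathbb E_0Z)/m\big).$$

**Conclusion.** Suppose that $\mathbb E_0Z>vK$ for some instance and run. Each planned zero is sent with probability at least $1/4$, so that instance has regret at least $pRvK/20$. Otherwise (d) holds for small $c$, and Lemma 2 applies. Since $q|\mathcal Y|\le1$ and $v|\mathcal Y|=nm$, both cases give
$$R_K=\Omega(pqRvK|\mathcal Y|)=\Omega(qHK)=\Omega(\sqrt{mH^3SAK}).\qquad∎$$

## Appendix B: Proof of Theorem 3

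Write $x\preceq y$ if $x\le(N\log K)^Cy$ for an absolute constant $C$.

### Step 0: Estimation facts

Rounding $P$ to a model in $\mathcal M$ changes the law of any episode by at most $K^{-3}$ in total variation. It changes the regret by $O(H/K)$, so we assume that the true model is in $\mathcal M$. Note that $\log|\mathcal M|\preceq1$.

Consider two laws with squared Hellinger distance $\eta^2=\sum(\sqrt{\mathbb P}-\sqrt{\tilde{\mathbb P}})^2$, a function $|f|\le B$ and a statistic $X$. Then
$$|\mathbb Ef-\tilde{\mathbb E}f|\le2\eta(\tilde{\mathbb E}f^2)^{1/2}+B\eta^2,\qquad\mathbb E|f|\le2\tilde{\mathbb E}|f|+2B\eta^2,\tag{6}$$
$$\mathbb E\big(\mathbb E[f\mid X]-\tilde{\mathbb E}[f\mid X]\big)^2\le16B^2\eta^2.\tag{7}$$
For (6), expand $\mathbb P=(\sqrt{\tilde{\mathbb P}}+(\sqrt{\mathbb P}-\sqrt{\tilde{\mathbb P}}))^2$. For (7), the conditional means differ by at most $2B$ times the conditional Hellinger distance. By the triangle inequality, the mean square of that distance is at most $4\eta^2$.

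Maximum likelihood over $\mathcal M$ from $n$ independent samples has squared Hellinger error at most $\xi=2\log(|\mathcal M|K^2)/n$, except with probability $K^{-2}$. Indeed, Markov's inequality for the square root of the likelihood ratio shows that a model at distance $\eta$ is at least as likely as the truth with probability at most $(1-\eta^2/2)^n$.

### Step 1: The routine Explore$(n)$

Let $u\in\Pi$ be uniform over the allowed commands. Put $\Gamma=16N^2H$ and $\beta=16\Gamma^2\xi$. Start with any model. For $h=1,\dots,H$:

1. In the current model, find for each $s$ a policy $\mu^{h,s}\in\Pi$ that maximizes the probability of reaching $(h,s)$ without passing through an earlier discarded state. *Discard* $(h,s)$ if this probability is below $\beta$.
2. Run the following experiment $n$ times. Draw $j\le h$ and a state $s$ uniformly, follow $\mu^{j,s}$ before step $j$, and follow $u$ from step $j$ on.
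3. Refit the model by maximum likelihood on these $n$ records.

Return the last model.

**Lemma 3.** *With probability at least $1-H/K^2$, the output satisfies (3).*

*Proof.* Assume that all $H$ fits have squared error at most $\xi$. In both the true and the fitted model, redirect the discarded states to an absorbing state with no reward. This only censors the records, so the Hellinger bounds persist. We work in the censored models until the last paragraph.

Let $y(j,s)$ be the largest true probability of reaching $(j,s)$. We show by induction on $j$ that

- if $(j,s)$ is kept, then $\mu^{j,s}$ reaches it with probability at least $y(j,s)/3$;
- if $(j,s)$ is discarded, then $y(j,s)\le2\beta$.

This is clear for $j=1$. Assume it for all $j\le h$, and consider the $h$-th fit.

Fix $\pi\in\Pi$. Let $f$ be the indicator of a given state at a step at most $h+1$, and put $\hat y=\max_{\nu\in\Pi}\hat{\mathbb E}^\nu f$. Define the payoff
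$$F=f-\sum_j\widehat{\mathrm{Adv}}{}^\pi_f(z_j).$$
By (1), $\hat{\mathbb E}^\nu F=\hat{\mathbb E}^\pi f$ for every $\nu$. Also $\mathbb E^\pi F=\mathbb E^\pi f$, since the subtracted terms average to zero under $\pi$. Applying (1) in the true model gives
$$\mathbb E^\pi f-\hat{\mathbb E}^\pi f=(\mathbb E^uF-\hat{\mathbb E}^uF)+\sum_zd^\pi(z)\mathrm{Adv}^u_F(z).\tag{8}$$
Only allowed triples at kept states and steps $j\le h$ contribute.

Let $I_j$ indicate that the experiment drew $j$, and center $\zeta_z$ with $u$. For a contributing $z$ at step $j$, the induction hypothesis shows that the experiment draws $j$ and visits $z$ with probability at least $d^\pi(z)/(3N)$. By (2), the corresponding term of (8) is at most $3N|\mathbb E[I_j\zeta_zF]|$ in absolute value. By (C3), $\hat{\mathbb E}[I_j\zeta_zF]=0$. The first term of (8) equals $h(\mathbb E-\hat{\mathbb E})[I_1F]$.

To apply (6), we bound $F$. Clearly $|F|\le H+1$. Moreover, $|\widehat{\mathrm{Adv}}{}^\pi_f(j,s,a)|\le p\max_b\hat Q_j(s,b)$, with the maximum over allowed $b$. Under any allowed policy, the fitted mean of this bound is at most $\hat y$, because one could send the maximizer at step $j$ and follow $\pi$ afterward. Thus $\hat{\mathbb E}F^2\le(H+1)^2\hat y$, and (6) yields
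$$|\mathbb E^\pi f-\hat{\mathbb E}^\pi f|\le\Gamma(\sqrt{\xi\hat y}+\xi)\le\tfrac12\max\{\hat y,\beta\}.\tag{9}$$
This proves both induction claims at step $h+1$.

For the last fit, (9) holds at every state and implies $\hat y\le2y+\beta$. The same argument with $f=G$ and $|F|\le H+H^2$ gives value error $\preceq n^{-1/2}$. Finally, in either model any policy in $\Pi$ meets a discarded state with probability at most $5SH\beta\preceq1/n$. Removing the censoring therefore gives (3). ∎

### Step 2: The warm-up

Assume that every call satisfies (3). The failure event contributes $\preceq1$ to the regret.

The policy $\pi^*$ is never removed. To see this, let $z=(h,s,\pi^*_h(s))$, let $\mu$ attain $\hat x(z)$, and let $\hat\pi$ be the optimal policy of $\hat M$ within $\Pi$ given by (C1). Compare two policies that follow $\mu$ before step $h$, one continuing with $\pi^*$ and the other with $\hat\pi$. By (C1), the first is no worse in the true model, and is worse by at least $\hat x(z)\hat\Delta(z)$ in $\hat M$. Hence (3) gives $\hat x(z)\hat\Delta(z)\le2\Lambda/\sqrt n$.

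By (C1) and (3), every surviving policy is within $(2N+2)\Lambda/\sqrt n$ of optimal. The warm-up therefore has regret $\preceq\sqrt{n_0}\le K^{19/40}$. At its end,
$$V^*-V^\pi\preceq\gamma:=1/(\kappa\sqrt K)\quad\text{for all }\pi\in\Pi.\tag{10}$$

The true model belongs to $\mathcal M'$. Since $n_0\tau\ge\kappa^{-17}/2$, the occupancies $d'$ of any model in $\mathcal M'$ satisfy, for $\pi\in\Pi$,
$$d'^\pi(z)\preceq\tau\quad(z\notin\mathcal R),\qquad|d'^\pi(z)-\hat d^\pi(z)|\preceq\kappa^8\hat x(z)\quad(z\in\mathcal R).\tag{11}$$

Every $d\in\mathcal D$ has $\kappa^2\hat x(z)/N\le d(z)\le\hat x(z)$ on $\mathcal R$. We may assume that the error in (11) is at most half of this lower bound, and that $6H\lambda\le1$. Otherwise $K\preceq1$ and the theorem is trivial.

For $\nu,\pi\in\Pi$ with fitted occupancies in $\mathcal D$, put $\rho(z)=\hat d^\nu(z)/\hat d^\pi(z)$. On $\mathcal R$ we then have
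$$\rho(z)\le N\kappa^{-2},\qquad\big|d'^\nu(z)/d'^\pi(z)-\rho(z)\big|\preceq\kappa^4.\tag{12}$$

### Step 3: Forgetting

**Lemma 4.** *Consider the blocks used without feedback, with $L<H$. Fix any model, a Markov policy and a block $k$ of full length. If $T$ depends only on $X_1,\dots,X_k$ and $Y$ only on $X_k,X_{k+1},\dots$, then*
$$\big|\mathbb E[TY]-\mathbb E\big[\mathbb E[T\mid X_k]\,\mathbb E[Y\mid X_k]\big]\big|\le K^{-2}\|T\|_\infty\|Y\|_\infty.$$

*Proof.* Let $\Xi=(X_1,\dots,X_{k-1})$. Let $O_h$ be the part of $X_k$ up to $s_h$, and let $e_h$ be the erasure indicator. Consider the mutual information $\mathcal I_h=I(\Xi;b_{h-1}\mid O_h)$, which is at most $\log A$.

Given $O_h$, the pair $(a_h,e_h)$ is independent of $(\Xi,b_{h-1})$. The outcome $(r_h,s_{h+1})$ depends on the past only through $(s_h,b_h)$. Hence
$$\mathcal I_{h+1}\le I(\Xi;a_h,e_h,b_h,r_h,s_{h+1}\mid O_h)=I(\Xi;b_h\mid O_h,a_h,e_h)=\epsilon\mathcal I_h.$$
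Given $X_k$, the later blocks depend on $\Xi$ only through the held action. Their conditional mutual information with $\Xi$ is thus at most $\epsilon^L\log A\le K^{-4}/2$. Pinsker's inequality completes the proof. ∎

### Step 4: Variance and bias

Fix an episode after the warm-up, and condition on the past. Let $\eta$ be the Hellinger distance between the true and fitted laws of the observations under $\pi=\pi_t$. Expectations without a superscript are taken under $\pi$.

**Lemma 5.** *In both settings $|\varphi(z)|\le3H$, and*
$$\mathbb E\sum_z\varphi(z)^2-36LH^2\preceq\eta^2+K^{-2}.\tag{13}$$
*For every $\nu\in\Pi$ with $\hat d^\nu\in\mathcal D$,*
$$\Big|V^\nu-V^\pi-\sum_{z\in\mathcal R}(\rho(z)-1)\mathbb E\varphi(z)\Big|\preceq\tau+\kappa\eta+\kappa^{-2}\eta^2.\tag{14}$$

The bound on $|\varphi|$ is immediate from the definitions. Both proofs below use that $|\mathbb E[\zeta_zG]|\preceq\gamma$ for allowed $z$, which follows from (C3) and (10).

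*Proof with feedback.* In the fitted model, $v_h(s_h)$ is the expected remaining reward given the past and a delivery at $h$. The nonzero coordinates of (4) are therefore increments of a martingale ending in $G$. So $\tilde{\mathbb E}\sum_z\varphi(z)^2\le H^2$, and (6) gives (13).

By telescoping, $G-\sum_z\varphi(z)$ depends only on the path up to the first delivery, whose law does not depend on the policy. Likewise, $\mathbb E^\nu\varphi(z)=d^\nu(z)\psi(z)$, where $|\psi|\le H$ and $\psi$ does not depend on the policy played. Thus
$$V^\nu-V^\pi=\sum_z(d^\nu(z)-d^\pi(z))\psi(z).$$
By (2), $\tilde{\mathbb E}\varphi(z)=\tilde{\mathbb E}[\zeta_zG]$, so (6) gives $|\mathbb E\varphi(z)|\preceq\eta+\gamma$. Now (11) and (12) bound the left side of (14) by $\preceq\tau+\kappa^4(\eta+\gamma)$. This suffices because $\kappa^2\gamma=\tau$. ∎

*Proof without feedback.*

**Variance.** At each step $\sum_z\zeta_z^2\le2$, and in each block the posterior weights sum to at most one. Hence $\sum_z\varphi(z)^2\le18L\sum_kD_k^2$.

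Put $\delta_k=v_k-\tilde{\mathbb E}[G_{>k}\mid X_1,\dots,X_k]$. This vanishes for $k=0$ and for the last block. For the other blocks, Lemma 4 gives
$$\tilde{\mathbb E}\delta_k^2=\tilde{\mathbb E}[\delta_k(v_k-G_{>k})]\le H^2K^{-2}.\tag{15}$$
The variables $D_k-\delta_k+\delta_{k-1}$ are the increments of the Doob martingale of $G$ in the fitted model, and $G$ has variance at most $H^2/4$. So $\sum_k\tilde{\mathbb E}D_k^2\le H^2+6H^3K^{-2}$, and (6) gives (13).

**Decomposing the bias.** By (1), (2), (11) and (12),
$$\Big|V^\nu-V^\pi-\sum_{z\in\mathcal R}\rho(z)\mathbb E[\zeta_zG]\Big|\preceq\tau+\kappa^4\gamma\preceq\tau.\tag{16}$$
Let $\mathcal R_k$ be the part of $\mathcal R$ in block $k$. For each $k$ such that block $k+2$ exists, define
$$T_k=1+\sum_{z\in\mathcal R_1\cup\dots\cup\mathcal R_k}\rho(z)\zeta_z,\qquad W_k=\sum_{z\in\mathcal R_k}\rho(z)\tilde{\mathbb P}(U_k=z\mid X_{k+1}).$$
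Both are $\preceq\kappa^{-2}$ in absolute value. For $z$ in block $k$ we have $\mathbb E[\zeta_zG]=\mathbb E[\zeta_z\sum_{i\ge k}D_i]$. Therefore
$$\sum_{z\in\mathcal R}\rho(z)\,\mathbb E[\varphi(z)-\zeta_zG]=\sum_k\mathbb ED_{k+2}+\sum_k\mathbb E[(W_k-T_k)D_{k+2}].\tag{17}$$
The first sum on the right does not depend on $\nu$. It cancels when we subtract (16) and (17) for the choice $\nu=\pi$. It remains to bound each term of the second sum by the right side of (14). Fix $k$, and write $X=X_{k+1}$ and $D=D_{k+2}$.

**Error in the weights.** The observations need not identify the posterior of $U_k$. We show that $W_k$ is nevertheless close to a quantity they do identify.

Let $\nu_k$ follow $\nu$ through block $k$ and $\pi$ afterward. Let $Y$ be a function of $X$ with $|Y|\le1$. We compute $\tilde{\mathbb E}^{\nu_k}Y$ in two ways.

First, replace $Y$ by its conditional mean given the state and held action at the end of block $k$. This is a payoff, so (1), (2), (11) and (12) give
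$$|\tilde{\mathbb E}^{\nu_k}Y-\tilde{\mathbb E}[T_kY]|\preceq\kappa^4+\tau.$$

Second, condition on $U_k$. If $i$ steps of block $k$ follow $z$, then $\{U_k=z\}$ has probability $p\epsilon^i$ times the occupancy of $z$. Given this event, $X$ has the same law under $\nu_k$ and $\pi$, because the remaining commands of block $k$ are erased. There is no delivery with probability $\epsilon^L$. Thus (11) and (12) give
$$|\tilde{\mathbb E}^{\nu_k}Y-\tilde{\mathbb E}[W_kY]|\preceq\kappa^4+\tau+\epsilon^L.$$

Since $Y$ is arbitrary, $\tilde{\mathbb E}\big|W_k-\tilde{\mathbb E}[T_k\mid X]\big|\preceq\kappa^4$. This difference is bounded by $\preceq\kappa^{-2}$, so its fitted second moment is $\preceq\kappa^2$. As $T_k$ is observable, (6) and (7) give, in $L^2$ of the true law,
$$\big\|W_k-\mathbb E[T_k\mid X]\big\|_2\preceq\kappa+\kappa^{-2}\eta.\tag{18}$$

**Error in the values.** The definition of $v_{k+1}$ gives $\tilde{\mathbb E}[D\mid X]=\tilde{\mathbb E}[\delta_{k+2}\mid X]$. By (15), (6) and (7),
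$$\|\mathbb E[D\mid X]\|_2\preceq\eta+1/K.\tag{19}$$

**Combining the errors.** Apply Lemma 4 in the true model to block $k+1$, and then the Cauchy–Schwarz inequality with (18) and (19). This gives
$$|\mathbb E[(W_k-T_k)D]|\preceq(\kappa+\kappa^{-2}\eta)(\eta+1/K)+\kappa^{-2}K^{-2}\preceq\tau+\kappa\eta+\kappa^{-2}\eta^2.\qquad∎$$

### Step 5: Summing over episodes

Choose $\nu\in\Pi$ with $\hat d^\nu=(1-\kappa^2)\hat d^{\pi^*}+\kappa^2d^\circ$. Suppose that $z\in\mathcal R$ and $\Delta(z)>0$. Then $\pi^*$ does not use $z$, so $d^\nu(z)\le2\kappa^2\hat x(z)$. Applying (10) and (11) to a policy attaining $\hat x(z)$ gives $\hat x(z)\Delta(z)\preceq\gamma$. Using (C1), and (11) outside $\mathcal R$, we obtain
$$V^*-V^\nu\preceq\kappa^2\gamma+\tau\preceq\tau.$$

On $\mathcal D$, the regularizer $-\sum_{z\in\mathcal R}\log d(z)$ has range at most $N\log(N/\kappa^2)\le N\log(NK)$. The standard bound for follow-the-regularized-leader [19, Ch. 28] gives
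$$\sum_t\sum_{z\in\mathcal R}\Big(\frac{\hat d^\nu(z)}{d_t(z)}-1\Big)\varphi_t(z)\le\frac{N\log(NK)}\lambda+\sum_t\sum_{z\in\mathcal R}\sup_{x>0}\Big[(x-1)\varphi_t(z)-\frac{x-1-\log x}\lambda\Big].$$
Each supremum equals $(-\log(1-\lambda\varphi)-\lambda\varphi)/\lambda$. Since $\lambda|\varphi|\le1/2$, it is at most $\lambda\varphi^2$.

By the chain rule, the expected KL divergences from the true laws to the posterior predictive laws sum to at most $\log|\mathcal M|$. Squared Hellinger distance is at most KL, and choosing the closest model at most doubles the distance to the truth. Hence the errors $\eta_t$ of Step 4 satisfy $\mathbb E\sum_t\eta_t^2\preceq1$ and $\mathbb E\sum_t\eta_t\preceq\sqrt K$.

Take expectations, apply Lemma 5, and add the warm-up regret. We obtain
$$R_K-\frac{N\log(NK)}\lambda-36\lambda LH^2K\preceq K^{19/40}+K\tau+\kappa\sqrt K+\kappa^{-2}\preceq K^{19/40}.$$
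Substituting the value of $\lambda$ proves the theorem. ∎
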